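# THE SAMPLE COMPLEXITY OF LINEAR-QUADRATIC STOCHASTIC PROGRAMS WITH SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C33, 62C20.

*Key words and phrases.* Stochastic programming, complementarity constraints, second-order cone, sample average approximation, minimax lower bound.

**Abstract.** We study stochastic programs with symmetric cone complementarity constraints whose objective is quadratic and whose constraint map is affine, jointly in the variables and in a $d$-dimensional $\sigma$-sub-Gaussian random vector. Let the irreducible factors of the cone have dimensions $m_j$ and ranks $r_j$, and put $m=\sum_j m_j$ and $D=\sum_j r_j\sqrt{m_j}$. We introduce a calibrated sample average approximation (SAA) problem. With $\sigma^2\varepsilon^{-2}(n+\sqrt d+D)$ samples, up to a logarithmic factor, the following holds with high probability: the $n$-dimensional upper-level part of any of its global solutions achieves the true optimal value or better once the mean is moved by at most $\varepsilon$. No constraint qualification, monotonicity or convexity is assumed. For $n\le d=m$ and every symmetric cone, this sample size is optimal in the worst case up to logarithmic factors. For $d=m$, fixed $n$ and a fixed number of second-order cones it grows like $\sqrt m\log m$, whereas smoothing SAA can need order $m$ samples for every choice of the smoothing parameter. The results concern sample size, not running time.

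## 1. Introduction

Let $K=K_1\times\cdots\times K_J$ be the symmetric cone of a Euclidean Jordan algebra, identified with $\mathbb R^m$, where the irreducible factor $K_j$ has dimension $m_j$ and rank $r_j$. We consider the problem

$$
\min\ \mathbb E[f(x,y,\xi)]\quad\text{s.t.}\quad x\in X,\quad K\ni y\perp \mathbb E[F(x,y,\xi)]\in K. \tag{1}
$$

Here $X\subseteq\mathbb R^n$ is given, and the law of $\xi\in\mathbb R^d$ is known only through i.i.d. samples $\xi^1,\dots,\xi^N$. In a Stackelberg game, $x$ is the leader's decision and $y$ is the follower's response.

For $K=\mathbb R^m_+$, Birbil, Gürkan and Listeş [3] analysed a sample-path method, and Liu, Xu and Ye [15] a penalized SAA method. For second-order cones, Zhang, Zhang and Wu [19] studied Chen–Harker–Kanzow–Smale smoothing of the deterministic problem. Chu, Wang, Zhang and Zhang [7], whose paper is our starting point, combined this smoothing with SAA. Their results are asymptotic. The one on global solutions assumes that the Jacobian of $\mathbb E[F]$ in $x$ has full row rank, which forces $n\ge m$.

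We ask how many samples are needed to choose $x$. A leader who sets a few prices does not have to learn the response $y$ or the $d$ unknown means, so the answer could be much smaller than $m$ and $d$.

We answer this question when $f$ is quadratic and $F$ is affine in $(x,y,\xi)$, and $\xi-\mathbb E\xi$ is $\sigma$-sub-Gaussian. This class allows random costs and right-hand sides, but not random matrices. It contains the inverse second-order cone problem tested in [7]. After an additive constant is dropped from the objective, (1) is the case $\vartheta=\theta:=\mathbb E\xi$ of

$$
\kappa(\vartheta):=\inf\{f(x,y,\vartheta)\mid (x,y)\in Z(\vartheta)\},\qquad
Z(\vartheta):=\{(x,y)\mid x\in X,\ K\ni y\perp F(x,y,\vartheta)\in K\}.
$$

Without a constraint qualification $\kappa$ may be discontinuous. We therefore measure accuracy by a perturbation of the data, in the spirit of Guigues, Juditsky and Nemirovski [10]. Call $x$ an **$\varepsilon$-solution** if there are $\theta'$ and $y'$ with

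$$
\|\theta'-\theta\|\le\varepsilon,\qquad (x,y')\in Z(\theta'),\qquad f(x,y',\theta')\le\kappa(\theta).
$$

For Lipschitz stable problems this implies an $O(\varepsilon)$ optimality gap (Corollary 1).

Our method is the *calibrated SAA problem*

$$
\min_{x,y,\vartheta}\ f(x,y,\vartheta)\quad\text{s.t.}\quad (x,y)\in Z(\vartheta),\quad \vartheta\in\mathcal C_N, \tag{2}
$$

where $\mathcal C_N$ is a confidence set for $\theta$. The usual argument, with a ball around the sample mean as $\mathcal C_N$, requires $N$ of order $\sigma^2d/\varepsilon^2$. Our set also requires certain quadratic functions of $\vartheta$ to agree with their unbiased estimates. Put

$$
D(K):=\sum_{j=1}^J r_j\sqrt{m_j}.
$$

For the class of problems just described, we prove the following.

- Up to a logarithmic factor, $\sigma^2\varepsilon^{-2}(n+\sqrt d+D(K))$ samples ensure, with high probability, that every global solution of (2) yields an $\varepsilon$-solution (Theorem 3.5). The bound does not depend on $X$, on $\theta$, or on the coefficients of $f$ and $F$.
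- For every $K$ and $n\le d=m$, there is a problem on which every method needs this many samples, up to logarithmic factors (Theorem 4.1).
- For every product of second-order cones, there is a problem with $n=1$ and $d=m$ on which smoothing SAA needs order $\sigma^2m/\varepsilon^2$ samples (Example 1).

Thus a second-order cone contributes about the square root of its dimension, while a half-line or a matrix cone contributes about its full dimension. In terms of samples, a large second-order cone is much easier than the orthant of the same dimension. The saving can disappear if $f$ is quartic (Example 2).

The closest earlier results are in statistics. Blanchard, Carpentier and Gutzeit [4] show that testing whether a Gaussian mean lies in a ball takes $O(\sqrt d)$ samples at fixed accuracy, while the orthant takes nearly $d$. Comminges and Dalalyan [8] test a hypothesis given by one quadratic functional, and Kong and Valiant [12] estimate the optimal value of least squares from sublinearly many samples. In optimization, Gupta, Huang and Rusmevichientong [11] debias in-sample performance, and Yang and Yuan [18] study the limits of SAA, both for linear objectives over known feasible sets.

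In our problem, the means for which a given $x$ is good form a projection of a nonconvex and possibly degenerate quadratic system. Lagrangian duality can have a gap, and small residuals need not imply small distances. Proposition 1 overcomes both obstacles with a fixed point argument. Its use of the inertia of a pencil of quadrics comes from the theory of systems of few quadrics [1, 2], and its doubled proximal term is modelled on Lasry–Lions regularization [13]. The lower bound follows the moment-matching method of Lepski, Nemirovski and Spokoiny [14] and Cai and Low [6], which Thépaut and Verzelen [17] applied to singular values.

Section 2 collects the tools. Section 3 constructs $\mathcal C_N$ and proves the upper bound. Section 4 contains the lower bound and the examples.

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\Pi_U$ for the projection onto a closed convex set $U$. A symmetric matrix is split into its positive and negative parts as $B=B^+-B^-$. A *net* of a set of matrices is a subset of it, and its radius is measured in $\|\cdot\|_F$.

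## 2. Preliminaries

We use the following facts from [9]. A symmetric cone is the set of squares $u\circ u$ of its algebra. A simple algebra of rank $1$ is $\mathbb R$. In rank $2$ the cone is a second-order cone $\{(z_1;z_2)\mid z_1\ge\|z_2\|\}$ of dimension at least $3$. In rank $r\ge3$ the algebra consists of the Hermitian $r\times r$ matrices over the reals, complex numbers or quaternions, or over the octonions if $r=3$. In particular,

$$
r_j^2/2\le m_j\le 3r_j^2\qquad\text{if } r_j\ne2. \tag{3}
$$

The element $|z|:=2\Pi_K(z)-z$ is obtained by taking absolute values of the eigenvalues of $z$. The map $z\mapsto|z|$ is nonexpansive.

A random vector $\zeta$ is *$s$-sub-Gaussian* if $\mathbb E\exp(u^T\zeta)\le\exp(s^2\|u\|^2/2)$ for all $u$. Its coordinates need not be independent. The next two lemmas are standard.

**Lemma 2.1.** *Let $\zeta,\zeta'$ be independent $s$-sub-Gaussian vectors in $\mathbb R^d$, and let $h>0$.*

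*(i) If $\Pi$ is an orthogonal projector of rank $\rho$, then $\|\Pi\zeta\|^2\le s^2(2\rho+4h)$ with probability at least $1-e^{-h}$.*

*(ii) For any $d\times d$ matrix $E$, we have $|\zeta^TE\zeta'|\le2s^2(\|E\|_F\sqrt h+\|E\|h)$ with probability at least $1-2e^{-h}$.*

*Proof.* Take $s=1$ and an independent standard normal vector $g$. If $t^2\|E\|^2\le1/2$, then

$$
\mathbb E e^{t^2\|E\zeta\|^2/2}=\mathbb E e^{tg^TE\zeta}\le\mathbb E e^{t^2\|E^Tg\|^2/2}=\det(I-t^2EE^T)^{-1/2}\le e^{t^2\|E\|_F^2}.
$$

Markov's inequality with $E=\Pi$ and $t^2=1/2$ gives (i). Conditioning on $\zeta'$ gives $\mathbb E e^{\pm t\zeta^TE\zeta'}\le e^{t^2\|E\|_F^2}$. Hence $|\zeta^TE\zeta'|\le t\|E\|_F^2+h/t$ with probability at least $1-2e^{-h}$. Take $t=\min\{\sqrt h/\|E\|_F,\,1/(2\|E\|)\}$. ∎

**Lemma 2.2.** *Let $\phi=(\phi_1/\phi_0,\dots,\phi_M/\phi_0)$, where the $\phi_i$ are real polynomials of degree at most $\nu\ge1$ in $a\ge 1$ variables, and let $0<\eta\le1$. Any subset of $[-2,2]^M$ lying in the closure of the image of $\phi$ can be split into at most $(C\nu M^2/\eta)^a$ classes of diameter at most $\eta$.*

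*Proof.* Take a grid on $[-3,3]$ of mesh at most $\eta/\sqrt M$, with at most $C\sqrt M/\eta$ nodes $t$. If $\phi(u)\in[-3,3]^M$, the signs of $\phi_0(u)$ and of all $\phi_i(u)-t\phi_0(u)$ determine a closed grid cube containing $\phi(u)$. A family of $b$ polynomials of degree at most $\nu$ in $a$ variables has at most $(C\nu b)^a$ sign patterns [16, Theorem 6.2.1]. The resulting cubes have a closed union, so they cover the given set. ∎

**Lemma 2.3** ([6, Lemma 1], with Bernstein's bound for polynomial approximation of $|t|$). *There is $c_1>0$ such that, for every even $\nu\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $\nu$ and $\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge c_1/\nu$.*

## 3. Convergence of the calibrated SAA method

We make two assumptions.

**Assumption 1.** $f$ is a known polynomial of degree at most two in $(x,y,\xi)$, and $F$ is a known affine map of $(x,y,\xi)$.

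**Assumption 2.** The samples are i.i.d., $N$ is even, and $\xi-\theta$ is $\sigma$-sub-Gaussian for a known $\sigma>0$.

We first treat general quadratic systems. A *format* consists of a linear map $P:\mathbb R^p\to\mathbb R^d$ with $p\ge d$, symmetric $p\times p$ matrices $Q_1,\dots,Q_k$, and a subspace $V\subseteq\mathbb R^p$ of dimension $\ell$. The *sets of this format* are

$$
S=\{Pz\mid q_i(z)\le0,\ i=1,\dots,k\},\qquad q_i(z)=z^TQ_iz+2b_i^Tz+c_i,
$$

with arbitrary $b_i\in V$ and $c_i\in\mathbb R$. Partition $\{1,\dots,k\}$ into groups $\Gamma$, and choose numbers $\rho_\Gamma$ with

$$
\rho_\Gamma\ge|\Gamma|,\qquad \rho_\Gamma\ge\min\Big\{d,\ \dim\sum_{i\in\Gamma}\operatorname{ran}Q_i\Big\}.
$$

Put $\Delta:=\sqrt d+\sum_\Gamma\sqrt{|\Gamma|\rho_\Gamma}$, and note that $k\le\Delta$.

For $\omega=(\gamma,\lambda)\in(0,\infty)\times\mathbb R^k_+$ define

$$
\begin{aligned}
B_\omega&:=P^TP+\gamma I+\sum_i\lambda_iQ_i, & G_\omega&:=(B_\omega^++P^TP+\gamma I)^{-1},\\
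A_\omega&:=2I-4PG_\omega P^T, & W_\omega&:=PG_\omega(V+\operatorname{ran}B_\omega^-).
\end{aligned}
$$

Since $G_\omega^{-1}\succeq P^TP$, we have $0\preceq PG_\omega P^T\preceq I$, and so $\|A_\omega\|\le2$. Let

$$
\Omega:=\{\omega\mid \operatorname{rank}B_\omega^-\le k\}.
$$

Let $\xi',\xi''$ be the means of the two halves of the sample, and let $\bar\xi=(\xi'+\xi'')/2$. For $\delta\in(0,1)$ put

$$
s^2:=2\sigma^2/N,\qquad L:=\log(8kp/\delta),\qquad \alpha:=C_0s^2L\Delta,\qquad \beta^2:=C_0s^2(\ell+kL),
$$

where the absolute constant $C_0$ is fixed in Lemma 3.3.

**Definition 3.1.** The *calibration set* $\mathcal C_N$ consists of all $\vartheta$ such that $\|\vartheta-\bar\xi\|^2\le C_0s^2(d+L)$ and

$$
\big|\xi'^TA_\omega\xi''+2b^T\bar\xi-\vartheta^TA_\omega\vartheta-2b^T\vartheta\big|\le\alpha+2\beta\|A_\omega\vartheta+b\| \tag{4}
$$

for all $\omega\in\Omega$ and $b\in W_\omega$.

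This compact set depends only on the format, the sample, $\sigma$ and $\delta$. Two of its points may be far apart. The following deterministic result shows that they are nevertheless almost interchangeable for all sets of the format.

**Proposition 1.** *Let $S$ be a set of the format and let $\vartheta_0,\vartheta_1\in\mathcal C_N$. If $\vartheta_0\in S$, then*

$$
\operatorname{dist}(\vartheta_1,S)^2\le2\alpha+8\beta^2 .
$$

*Proof.* Choose $\bar z$ with $P\bar z=\vartheta_0$ and all $q_i(\bar z)\le0$. Fix $\gamma>0$ and put $\eta:=2\alpha+8\beta^2+2\gamma\|\bar z\|^2$. For $\lambda\ge0$ and $\omega=(\gamma,\lambda)$ let

$$
\begin{aligned}
\mathcal L_\lambda(z,\vartheta)&:=\|Pz-\vartheta\|^2+\gamma\|z\|^2+\sum_i\lambda_iq_i(z),\\
\mathcal M_\lambda(z,\vartheta)&:=\mathcal L_\lambda(z,\vartheta)+\|Pz-\vartheta\|^2+\gamma\|z\|^2+(z-\bar z)^TB_\omega^-(z-\bar z).
\end{aligned}
$$

Their quadratic parts in $z$ have matrices $B_\omega$ and $G_\omega^{-1}$. Thus $\mathcal M_\lambda(\cdot,\vartheta)$ has the unique minimizer

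$$
z_\lambda(\vartheta)=G_\omega(2P^T\vartheta+u),\qquad u:=B_\omega^-\bar z-\sum_i\lambda_ib_i .
$$

Its minimum value is $\Phi(\vartheta)=\vartheta^TA_\omega\vartheta+2b^T\vartheta+\text{const}$, where $b=-2PG_\omega u\in W_\omega$. Moreover,

$$
A_\omega\vartheta+b=2(\vartheta-Pz_\lambda(\vartheta)). \tag{5}
$$

Write $z_\lambda:=z_\lambda(\vartheta_1)$. This is a continuous semialgebraic function of $\lambda\in\mathbb R^k_+$.

*Step 1: multipliers with few negative eigenvalues.* Suppose $\omega\in\Omega$, and put $t_i:=\|\vartheta_i-Pz_\lambda(\vartheta_i)\|$ for $i=0,1$. Expanding $\mathcal M_\lambda(\cdot,\vartheta_0)$ around its minimizer and using $G_\omega^{-1}\succeq P^TP$ gives

$$
\Phi(\vartheta_0)+t_0^2\le\mathcal M_\lambda(\bar z,\vartheta_0)\le2\gamma\|\bar z\|^2.
$$

The definition of $\mathcal M_\lambda$ gives $\mathcal L_\lambda(z_\lambda,\vartheta_1)\le\Phi(\vartheta_1)-t_1^2$. Applying (4) to both points and using (5),

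$$
\Phi(\vartheta_1)-\Phi(\vartheta_0)\le2\alpha+4\beta t_0+4\beta t_1 .
$$

Since $4\beta t-t^2\le4\beta^2$, these three inequalities yield

$$
\mathcal L_\lambda(z_\lambda,\vartheta_1)\le\eta\qquad\text{whenever }\omega\in\Omega. \tag{6}
$$

*Step 2: the remaining multipliers.* Fix $T\ge1$. Let $\Lambda:=[0,T]^k$ and $a_\lambda:=\nabla_z\mathcal L_\lambda(z_\lambda,\vartheta_1)$. Consider the semialgebraic set

$$
\{(\lambda,g)\in\Lambda\times\mathbb R^p\mid \omega\notin\Omega,\ B_\omega^-(a_\lambda-g)=0\}.
$$

Its nonempty fibres over $\lambda$ have dimension at most $p-k-1$. Hence the set and its projection onto $g$ have dimension at most $p-1$ [5]. We may therefore choose $g$ outside this projection, so small that $\|g\|\le1/T$ and $|g^Tz_\lambda|\le1/T$ on $\Lambda$.

Put $\mathcal L^g_\lambda(z):=\mathcal L_\lambda(z,\vartheta_1)-g^Tz$ and

$$
h_\lambda:=-B_\omega^-(a_\lambda-g),\qquad \chi_\lambda:=(a_\lambda-g)^TB_\omega^-(a_\lambda-g).
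$$

Then $\chi_\lambda$ is continuous and nonnegative on $\Lambda$, and it is positive when $\omega\notin\Omega$. Since $h_\lambda^TB_\omega h_\lambda\le0$,

$$
\mathcal L^g_\lambda(z_\lambda+th_\lambda)\le\mathcal L^g_\lambda(z_\lambda)-t\chi_\lambda\qquad(t\ge0).
$$

By (6), $\omega\notin\Omega$ on the compact set $\{\lambda\in\Lambda\mid\mathcal L^g_\lambda(z_\lambda)\ge\eta+2/T\}$. So $\chi_\lambda$ is bounded away from zero there. For one sufficiently large $t$, the continuous map $\hat z_\lambda:=z_\lambda+th_\lambda$ thus satisfies

$$
\mathcal L^g_\lambda(\hat z_\lambda)\le\eta+2/T\qquad\text{for all }\lambda\in\Lambda .
$$

*Step 3: a fixed point.* Write $q=(q_1,\dots,q_k)$. By Brouwer's theorem, the map $\lambda\mapsto\Pi_\Lambda(\lambda+q(\hat z_\lambda))$ has a fixed point $\lambda$. Put $w_T:=\hat z_\lambda$. Then $\lambda$ maximizes $\langle\,\cdot\,,q(w_T)\rangle$ over $\Lambda$, so

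$$
\|Pw_T-\vartheta_1\|^2+\gamma\|w_T\|^2-\langle g,w_T\rangle+T\sum_i\max\{q_i(w_T),0\}\le\eta+2/T .
$$

As $T\to\infty$ the points $w_T$ stay bounded, because $\gamma>0$ and $\|g\|\le1/T$. Any cluster point $w$ satisfies $q(w)\le0$ and $\|Pw-\vartheta_1\|^2\le\eta$. Hence $\operatorname{dist}(\vartheta_1,S)^2\le\eta$. Finally let $\gamma\downarrow0$. ∎

It remains to show that $\mathcal C_N$ contains the true mean. Let $\Pi_\omega$ be the orthogonal projector onto $W_\omega+\mathbb RA_\omega\theta$. Its rank is at most $\ell+k+1$ for $\omega\in\Omega$. For $t\ge1$, call a group *$t$-large* if $\rho_\Gamma>t^2|\Gamma|$, and put

$$
k(t):=1+\sum_{\Gamma\ t\text{-large}}|\Gamma|,\qquad \tau(t):=\sum_{\Gamma\text{ not }t\text{-large}}\rho_\Gamma .
$$

**Lemma 3.2.** *Let $\mathcal A:=\{A_\omega\mid\omega\in\Omega\}$.*

*(i) Both $\mathcal A$ and $\{\Pi_\omega\mid\omega\in\Omega\}$ have nets of radius $1/d$ with at most $e^{CkL}$ elements.*

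*(ii) For every $t\ge1$, $\mathcal A$ has a net of radius $C\sqrt{k+\tau(t)}$ with at most $e^{Ck(t)L}$ elements.*

*Proof.* (i) Add real parameters $a_1,\dots,a_k,\mu_1,\dots,\mu_k,\eta$ to $\omega$, and set

$$
\begin{gathered}
R=\sum_i a_i(B_\omega-\mu_iI)^{-1},\qquad G=(B_\omega+R+P^TP+\gamma I)^{-1},\qquad A=2I-4PGP^T,\\
Y=(A\theta,\ PG\Pi_V,\ PGR),\qquad \Pi=YY^T(YY^T+\eta I)^{-1}.
\end{gathered}
$$

Then $A$ and $\Pi$ are rational in $3k+2$ parameters. They arise from a bounded number of rounds of products, inversions of matrices of order at most $p$, and sums of $O(k)$ terms. Each round multiplies the degrees of the numerators and of a common denominator by at most $Ckp$. So these degrees are at most $(2kp)^C$.

Let $\omega\in\Omega$, and let $\nu_1,\dots,\nu_{k'}$ be the distinct negative eigenvalues of $B_\omega$, so that $k'\le k$. For $i\le k'$ take $\mu_i=\nu_i+h$ and $a_i=h\nu_i$. For $i>k'$ take $a_i=0$ and $\mu_i$ outside the spectrum. As $h\to0$ we get $R\to B_\omega^-$, $G\to G_\omega$ and $A\to A_\omega$. Letting $\eta\downarrow0$ afterwards gives $\Pi\to\Pi_\omega$. Apply Lemma 2.2 and choose one element from each class.

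(ii) Fix $\omega\in\Omega$. Let $H=2P^TP+2\gamma I+\sum\lambda_iQ_i$, where the sum runs over the $t$-large groups only. Then $G_\omega^{-1}-H$ is the sum of $B_\omega^-$ and the omitted terms. For small $h>0$ the matrices

$$
A'=2I-4P(G_\omega^{-1}+hI)^{-1}P^T,\qquad A''=2I-4P(H+hI)^{-1}P^T
$$

are defined, and they satisfy

$$
\|A'-A_\omega\|_F\le1,\qquad \operatorname{rank}(A'-A'')\le\min\{d,\operatorname{rank}(G_\omega^{-1}-H)\}\le k+\tau(t).
$$

The matrix $A''$ may have large norm, so we pass to the resolvent $\mathcal R(A):=(A-\mathrm iI)^{-1}$. For real symmetric matrices,

$$
\|\mathcal R(A)\|\le1,\qquad \mathcal R(A)-\mathcal R(\tilde A)=\mathcal R(A)(\tilde A-A)\mathcal R(\tilde A). \tag{7}
$$

Thus $\mathcal R(A')-\mathcal R(A'')$ has norm at most $2$ and rank at most $k+\tau(t)$, and

$$
\|\mathcal R(A_\omega)-\mathcal R(A'')\|_F\le1+2\sqrt{k+\tau(t)} .
$$

The real and imaginary parts of $\mathcal R(A'')$ are rational, of degree at most $(2kp)^C$, in $k(t)$ parameters: $2\gamma+h$ and the retained $\lambda_i$. By Lemma 2.2 these resolvents fall into at most $e^{Ck(t)L}$ classes of diameter at most $1$.

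If $\omega$ and $\tilde\omega$ lead to the same class, then $\|\mathcal R(A_\omega)-\mathcal R(A_{\tilde\omega})\|_F\le3+4\sqrt{k+\tau(t)}$. Since $\|A-\mathrm iI\|\le\sqrt5$ on $\mathcal A$, (7) shows that $\|A_\omega-A_{\tilde\omega}\|_F$ is at most five times this bound. Choose one $\omega$ for each class. ∎

**Lemma 3.3.** *Under Assumption 2, if $C_0$ is a sufficiently large absolute constant, then $\theta\in\mathcal C_N$ with probability at least $1-\delta$.*

*Proof.* The vectors $\zeta'=\xi'-\theta$, $\zeta''=\xi''-\theta$ and $\bar\zeta=\bar\xi-\theta$ are $s$-sub-Gaussian, and the first two are independent. By Lemma 2.1(i), all three have squared norm at most $Cs^2(d+L)$, except with probability $\delta/3$. This gives the ball constraint in Definition 3.1.

At $\vartheta=\theta$, the left side of (4) equals

$$
|\zeta'^TA_\omega\zeta''+2(A_\omega\theta+b)^T\bar\zeta| .
$$

It is therefore enough to prove $\|\Pi_\omega\bar\zeta\|\le\beta$ and $|\zeta'^TA_\omega\zeta''|\le\alpha$ for all $\omega\in\Omega$.

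For the first bound, apply Lemma 2.1(i) with $h=CkL$ to each projector in the net of Lemma 3.2(i). Except with probability $\delta/3$, we get $\|\Pi\bar\zeta\|^2\le Cs^2(\ell+kL)$ on the net. Passing to an arbitrary $\Pi_\omega$ adds at most $\|\bar\zeta\|/d\le Cs\sqrt L$ to the norm.

For the second bound we use chaining. Let $t$ run through the powers of two in $[1,\sqrt d]$, and let $\bar t$ be the largest. For $A\in\mathcal A$, let $A_*$ and $A_{(t)}$ be nearest points in the nets of Lemma 3.2(i) and (ii), and put $A_{(2\bar t)}:=0$. Then

$$
A=(A-A_*)+(A_*-A_{(1)})+\sum_t(A_{(t)}-A_{(2t)}).
$$

The first term contributes at most $\|\zeta'\|\|\zeta''\|/d\le Cs^2L$ to $|\zeta'^TA\zeta''|$. The other terms have operator norm at most $4$. As $A$ varies, they obey the following bounds, where we use $\tau(1)\le k$ and $2\sqrt d\le4\bar t$.

| Term | Number of values | Frobenius norm |
|---|---|---|
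| $A_*-A_{(1)}$ | $e^{CkL}$ | $C\sqrt k$ |
| $A_{(t)}-A_{(2t)}$, $t<\bar t$ | $e^{Ck(t)L}$ | $C\sqrt{k+\tau(2t)}$ |
| $A_{(\bar t)}$ | $e^{Ck(\bar t)L}$ | $4\bar t$ |

There are at most $2p$ such terms. Apply Lemma 2.1(ii) to every value of every term, with $h$ a large absolute multiple of $kL$ or $k(t)L$, respectively. Use $\sqrt{ab}\le ta+b/t$. Except with probability $\delta/3$, we obtain

$$
\sup_{A\in\mathcal A}|\zeta'^TA\zeta''|\le Cs^2L\Big[k+\sum_t\Big(t\,k(t)+\frac{k+\tau(2t)}t\Big)\Big].
$$

A group $\Gamma$ contributes to $k(t)$ only for $t<\sqrt{\rho_\Gamma/|\Gamma|}$, and to $\tau(2t)$ only for $2t\ge\sqrt{\rho_\Gamma/|\Gamma|}$. Summing the geometric series gives

$$
\sum_t t\,k(t)\le2\Delta,\qquad \sum_t\tau(2t)/t\le4\Delta,\qquad \sum_tk/t\le2\Delta .
$$

So the supremum is at most $Cs^2L\Delta$. ∎

Proposition 1, with $\vartheta_1=\theta$, and Lemma 3.3 give the following.

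**Theorem 3.4.** *Fix a format and suppose Assumption 2 holds. With probability at least $1-\delta$, we have $\theta\in\mathcal C_N$, and every set $S$ of the format that meets $\mathcal C_N$ satisfies*

$$
\operatorname{dist}(\theta,S)^2\le C\sigma^2\,\frac{\ell+\Delta\log(8kp/\delta)}{N}.
$$

We now specify the format used in (2). The vector $z$ consists of $\vartheta,x,y$ and of auxiliary variables $u_j,v_j\in\mathbb R^{m_j}$ for each $j$ with $r_j\ne2$. Put $Pz=\vartheta$, and write $F_j$ for the $j$-th block of $F(x,y,\vartheta)$. The groups are as follows.

(a) For $r_j=2$, take the five inequalities

$$
y_{j1}\ge0,\quad \|y_{j2}\|^2\le y_{j1}^2,\quad F_{j1}\ge0,\quad \|F_{j2}\|^2\le F_{j1}^2,\quad \langle y_j,F_j\rangle\le0 .
$$

Their quadratic parts depend on $2m_j$ linear forms, so we take $\rho_\Gamma=2m_j$.

(b) For $r_j\ne2$, take $y_j=u_j\circ u_j$, $F_j=v_j\circ v_j$ and $\langle y_j,F_j\rangle\le0$. These are $4m_j+1$ inequalities whose quadratic parts depend on $4m_j$ linear forms. We take $\rho_\Gamma=4m_j+1$.

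(c) For parameters $\bar x\in\mathbb R^n$ and $\bar f\in\mathbb R$, take $\|x-\bar x\|^2\le0$ and $f(x,y,\vartheta)\le\bar f$, with $\rho_\Gamma=2d$.

Groups (a) and (b) express exactly the complementarity constraint. Let $V$ be spanned by the $x$-coordinates and by the vectors $b_i$ of all inequalities other than $\|x-\bar x\|^2\le0$. The format then does not depend on $\bar x$ or $\bar f$. By (3),

$$
k\le5m+2,\qquad p\le d+n+3m,\qquad \ell\le n+k,\qquad k\le\Delta\le C(\sqrt d+D(K)). \tag{8}
$$

**Theorem 3.5.** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon>0$, $\delta\in(0,1)$ and*

$$
N\ge C\,\frac{\sigma^2}{\varepsilon^2}\Big[n+\big(\sqrt d+D(K)\big)\log\frac{d+m+n}{\delta}\Big],
$$

*where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, the following hold.*

*(i) The optimal value $\kappa_N$ of (2) is at most $\kappa(\theta)$.*

*(ii) For every feasible point $(\bar x,\bar y,\bar\vartheta)$ of (2), there are $\theta'$ and $y'$ with*

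$$
\|\theta'-\theta\|\le\varepsilon,\qquad(\bar x,y')\in Z(\theta'),\qquad f(\bar x,y',\theta')\le f(\bar x,\bar y,\bar\vartheta).
$$

*In particular, the $x$-part of every global solution of (2) is an $\varepsilon$-solution, and*

$$
\inf_{\|\theta'-\theta\|\le\varepsilon}\kappa(\theta')\le\kappa_N\le\kappa(\theta).
$$

*Proof.* Work on the event of Theorem 3.4. Since $\theta\in\mathcal C_N$, (i) holds. For (ii), let $S$ be the set defined by (a)–(c) with the given $\bar x$ and with $\bar f=f(\bar x,\bar y,\bar\vartheta)$. It contains $\bar\vartheta\in\mathcal C_N$. By Theorem 3.4 and (8), $\operatorname{dist}(\theta,S)<\varepsilon$. Choose $\theta'\in S$ within $\varepsilon$ of $\theta$. The definition of $S$ supplies $y'$. ∎

**Remark.** If $X$ is compact and the responses $y$ are bounded for bounded $(x,\vartheta)$, then (2) has a global solution whenever it is feasible. Part (ii) also covers approximate solutions.

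No accuracy is claimed for $\bar y$ or $\bar\vartheta$. Further free variables that need not be reported can be appended to $z$, and they enter the bound only through $\log p$. A system of linear equations can be added to group (c) as one quadratic inequality.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $x_N$ be the $x$-part of a global solution of (2).*

*(i) Suppose that for $x\in X$ and $\|\vartheta-\theta\|\le\varepsilon$ there is exactly one response $y(x,\vartheta)$, and that $\phi(x,\vartheta):=f(x,y(x,\vartheta),\vartheta)$ is $M_0$-Lipschitz in $\vartheta$ there. For $N$ as in Theorem 3.5, with probability at least $1-\delta$,*

$$
\phi(x_N,\theta)\le\kappa(\theta)+M_0\varepsilon .
$$

*(ii) Suppose that $X$ is closed and that the responses $y$ are uniformly bounded for $x\in X$ and $\vartheta$ near $\theta$. Take $\delta=N^{-2}$. Almost surely, every cluster point of $\{x_N\}$ is the $x$-part of a global solution of (1).*

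*Proof.* In (i), $\phi(x_N,\theta')\le\kappa(\theta)$ for some $\theta'$ within $\varepsilon$ of $\theta$. In (ii), the Borel–Cantelli lemma shows that almost surely $x_N$ is an $\varepsilon_N$-solution for all large $N$, with $\varepsilon_N\to0$. The corresponding $y'_N$ are bounded, so we can pass to the limit along a subsequence. ∎

The hypothesis of (i) holds, for example, if $X$ is compact and $F$ is strongly monotone in $y$.

## 4. Lower bounds and examples

In this section $\xi\sim\mathcal N(\theta,\sigma^2I)$. For $d=m$ and a unit vector $w$, consider

$$
\min_{x\in\mathbb R,\ y}\ \mathbb E\big(x-\langle w,2y-\xi\rangle\big)^2\quad\text{s.t.}\quad K\ni y\perp y-\mathbb E\xi\in K. \tag{9}
$$

The response is $y=\Pi_K(\theta)$, and $\kappa(\theta)=0$. The optimal decision $\psi(\theta):=\langle w,|\theta|\rangle$ is $1$-Lipschitz in $\theta$. Hence every $\varepsilon$-solution of (9) is within $\varepsilon$ of $\psi(\theta)$.

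**Proposition 2.** *For every $K$ there is a unit vector $w$ with the following property. If a possibly randomized estimator uses $N\ge 1$ samples and, for every $\theta$, is within $\varepsilon$ of $\psi(\theta)$ with probability at least $3/4$, then*

$$
N\ge c\,\frac{\sigma^2}{\varepsilon^2}\,\frac{D(K)}{\log^3(2m)} .
$$

*Proof.* Rescaling the Jordan product on each factor leaves $K$ unchanged, so we may assume that the inner product is $\operatorname{tr}(u\circ v)$. The identity $e_j$ of the $j$-th factor then has $\|e_j\|^2=r_j$. Take $w_j=m_j^{1/4}e_j/\sqrt{D(K)}$.

*Step 1: a matrix block in each factor.* There are integers $a_j\le b_j$ with $a_j\ge r_j/3$ and $a_jb_j\ge m_j/27$, and a linear isometry $\iota_j$ from $(\mathbb R^{a_j\times b_j},\|\cdot\|_F)$ into the $j$-th factor, such that

$$
\operatorname{tr}|\iota_j\Theta|=\chi_j\|\Theta\|_*,\qquad\chi_j\in\{1,\sqrt2\}.
$$

For $r_j=1$ take $a_j=b_j=1$ and the identity map. For $r_j=2$ take $a_j=1$, $b_j=m_j-1$ and $\iota_j\Theta=(0;\Theta^T)/\sqrt2$. For $r_j\ge3$ take $a_j=b_j=\lfloor r_j/2\rfloor$ and the real symmetric matrix

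$$
\iota_j\Theta=\frac1{\sqrt2}\begin{pmatrix}0&\Theta\\ \Theta^T&0\end{pmatrix},
$$

padded with zeros if $r_j$ is odd.

*Step 2: two priors.* Let $\nu$ be an even integer, to be chosen below. Run the estimator on $8\nu+1$ independent samples of size $N$, and let $\hat x$ be the median of the results. By Hoeffding's inequality, $|\hat x-\psi(\theta)|>\varepsilon$ has probability at most $e^{-\nu}$. The mean of all these observations is a sufficient statistic. Its law is $\mathcal N(\theta,s_0^2I)$, where $s_0^2=\sigma^2/((8\nu+1)N)$.

Put $n_j=\lceil a_j/2\rceil$ and $h_j=(a_jb_j)^{1/4}/2$, and let

$$
\theta_j=s_0h_j\,\iota_j\Big(\sum_{i=1}^{n_j}t_{ji}u_{ji}v_{ji}^T\Big).
$$

Here $(u_{ji})_i$ and $(v_{ji})_i$ are uniformly random orthonormal systems in $\mathbb R^{a_j}$ and $\mathbb R^{b_j}$. The $t_{ji}$ all have law $\pi_0$ under the first prior and $\pi_1$ under the second, with $\pi_0,\pi_1$ from Lemma 2.3. All systems and coefficients are independent.

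Then $\psi(\theta)$ is a positive linear combination of the $|t_{ji}|$, whose weights sum to

$$
W=\frac{s_0}{\sqrt{D(K)}}\sum_j\chi_jn_jh_jm_j^{1/4}\ge c\,s_0\sqrt{D(K)} .
$$

Hence $0\le\psi\le W$ under both priors, and $\mathbb E_1\psi-\mathbb E_0\psi\ge c_1W/\nu$.

*Step 3: the two laws of the data are close.* Change the law of one $t_{ji}$ at a time, which takes at most $m$ steps. In one step, condition on all the other triples $(t,u,v)$ and drop the indices. The remaining $u,v$ are independent and uniform on unit spheres of subspaces of dimensions at least $a/2$ and $b/2$.

After subtracting the known terms and dividing by $s_0$, we observe $htU$ plus a standard normal vector, where $U=\iota(uv^T)$. Let $U'$ be an independent copy of $U$. The odd moments of $\langle U,U'\rangle=\langle u,u'\rangle\langle v,v'\rangle$ vanish. For even $l$,

$$
\mathbb E\langle U,U'\rangle^l\le((l-1)!!)^2\Big(\frac4{ab}\Big)^{l/2}\le l!\,(2h^2)^{-l}.
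$$

Let $p_0,p_1$ be the two densities of the observation and $\varphi$ the standard normal density. The identity $\int\varphi(z-\mu)\varphi(z-\mu')/\varphi(z)\,dz=e^{\langle\mu,\mu'\rangle}$ gives

$$
\int\frac{(p_1-p_0)^2}{\varphi}=\sum_{l>\nu}\frac{h^{2l}}{l!}\Big(\int t^l\,d(\pi_1-\pi_0)\Big)^2\mathbb E\langle U,U'\rangle^l\le4\cdot2^{-\nu}.
$$

By Cauchy–Schwarz, each step changes the law by at most $2^{-\nu/2}$ in total variation. The two laws of the data are thus within $m2^{-\nu/2}$ of each other.

*Step 4: comparison.* Truncate $\hat x$ to $[0,W]$. Under either prior, $\mathbb E|\hat x-\psi|\le\varepsilon+We^{-\nu}$. Also $|\mathbb E_1\hat x-\mathbb E_0\hat x|\le Wm2^{-\nu/2}$. Therefore

$$
c_1W/\nu\le2\varepsilon+W(2e^{-\nu}+m2^{-\nu/2}).
$$

Take $\nu=2\lceil C\log(2m)\rceil$, with $C$ so large that the last bracket is at most $c_1/(2\nu)$. Then $\varepsilon\ge c_1W/(4\nu)$, which gives $N\ge c\,\sigma^2D(K)/(\varepsilon^2\nu^3)$. ∎

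**Theorem 4.1.** *Let $K$ be any symmetric cone and let $1\le n\le d=m$. There is a problem (1) satisfying Assumption 1, with $X=\mathbb R^n$, convex $f$ and $F=y-\xi$, that has the following property. If a possibly randomized method uses $N\ge1$ samples from $\mathcal N(\theta,\sigma^2I)$ and, for every $\theta$, returns an $\varepsilon$-solution with probability at least $3/4$, then*

$$
N\ge c\,\frac{\sigma^2}{\varepsilon^2}\Big[n+\frac{D(K)}{\log^3(2m)}\Big].
$$

*Proof.* If the second term is the larger, use (9) with $n-1$ idle variables and apply Proposition 2.

Otherwise take $f=\sum_{i\le n}(x_i-\xi_i)^2$, written in orthonormal coordinates. An $\varepsilon$-solution is then within $\varepsilon$ of the first $n$ coordinates of $\theta$. Under the prior $\mathcal N(0,\sigma^2I/N)$, the posterior is normal with covariance $\sigma^2I/(2N)$. A ball has the largest posterior mass when it is centred at the posterior mean. So the success probability is at most $\mathbb P(\chi^2_n\le2N\varepsilon^2/\sigma^2)$, which is below $3/4$ unless $N\ge c\,n\sigma^2/\varepsilon^2$. ∎

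The first example shows that no choice of smoothing parameter achieves the bound of Theorem 3.5 for large second-order cones.

**Example 1.** Let $K$ be a product of second-order cones with the standard inner product, and let $e_j=(1;0;\dots;0)$. Consider (9) with $w_j=\sqrt{m_j/m}\,e_j$ and $\theta=0$. For any smoothing parameter $\mu\ge0$, even one chosen from the data, the constraint of the smoothing SAA problem of [7] reads

$$
2y_j-\bar\xi_j=\sqrt{\bar\xi_j^{\,2}+4\mu^2e_j},\qquad j=1,\dots,J.
$$

Its only solution therefore has $x_N=\langle w,2y-\bar\xi\rangle$ with this $y$. The first component of $\sqrt{z^2+4\mu^2e_j}$ is at least $\max\{|z_1|,\|z_2\|\}\ge\|z\|/\sqrt2$. Hence

$$
x_N\ge\frac1{\sqrt{2m}}\sum_j\sqrt{m_j}\,\|\bar\xi_j\|\ge\frac{\|\bar\xi\|_1}{\sqrt{2m}} .
$$

The variable $\sqrt N\|\bar\xi\|_1/\sigma$ has mean $m\sqrt{2/\pi}$ and variance $m(1-2/\pi)$. By Cantelli's inequality it exceeds $m/6$ with probability greater than $1/2$. Since $\psi(0)=0$, the point $x_N$ fails to be an $\varepsilon$-solution with probability greater than $1/2$ whenever $N\le\sigma^2m/(72\varepsilon^2)$.

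On the same problem, Theorem 3.5 needs only $O(\sigma^2\varepsilon^{-2}\sqrt{Jm}\,\log(2m))$ samples at fixed confidence.

The second example shows that the degree restriction in Assumption 1 cannot be dropped.

**Example 2.** Let $K$ be one second-order cone of dimension $m=2d+1$, and let $F=0$. In $y=(y_1;u;v)$ the vectors $u,v\in\mathbb R^d$ are then unrestricted. Take the quartic objective

$$
f=\sum_{i=1}^d\big[(u_i^2-v_i^2-\xi_i)^2+u_i^2v_i^2\big]+\Big(x-\frac{\|u\|^2+\|v\|^2}{\sqrt d}\Big)^2 .
$$

Again $\mathbb Ef(x,y,\xi)-f(x,y,\theta)$ is constant, and $\kappa(\theta)=0$. Also $f(x,y,\vartheta)=0$ forces $x=\|\vartheta\|_1/\sqrt d$, which is the function $\psi$ constructed in Proposition 2 for $\mathbb R^d_+$. Every method that finds an $\varepsilon$-solution with probability $3/4$ for all $\theta$ therefore needs $c\,\sigma^2m/(\varepsilon^2\log^3(2m))$ samples, although $D(K)=2\sqrt m$.

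## 5. Conclusion

We considered quadratic objectives, affine constraint maps and sub-Gaussian noise. For $n\le d=m$, global solutions of the calibrated SAA problem give $\varepsilon$-solutions from $\sigma^2\varepsilon^{-2}(n+\sum_jr_j\sqrt{m_j})$ samples, and no method does better in the worst case, both up to logarithmic factors. The upper bound needs no constraint qualification. For a few large second-order cones and a few upper-level variables, the dependence on $m$ is roughly the square root of that of smoothing SAA. Problem (2) is nonconvex and semi-infinite, and we do not give an efficient algorithm for it. The exact logarithmic factors also remain open.
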